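\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\bQ}{\mathbf{Q}}

\title{None, all but one, or all:\\ how many baseline summaries does a causal measure need?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Turning subgroup effects into a population effect usually requires information on the baseline, that is, on outcomes without treatment. Colnet, Josse, Varoquaux and Scornet proved that, among collapsible functions of the two mean outcomes, only affine contrasts such as the risk difference can do without it. We strengthen their theorem into an exact count. Consider a covariate with $n$ strata and a continuous contrast of the two outcome distributions that has a null value. The contrast need not be collapsible or depend only on means. If the subgroup effects and $n-2$ continuous summaries of the baseline determine the population effect, then the measure is a relabelled difference $U(\text{treated})-U(\text{control})$ with $U$ affine, and no summary is needed at all. The threshold is sharp, and we find every measure that needs exactly $n-1$ summaries: the difference must be divided by a power or an exponential of an affine functional of the baseline. The risk difference, risk ratio and odds ratio thus need $0$, $n-1$ and $n$ numbers, while no baseline information suffices for a difference of medians. The gap persists when the trial and the target population exchange messages. Matching error bounds show that it also persists when an approximate answer is enough.
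\end{abstract}

\section{What must be known about the untreated?}

A physician reads that a drug halves the risk of stroke in one group of patients and does nothing in another. She knows how her own patients divide between the two groups, and she trusts that both findings apply to them. She still cannot say by what factor the drug will reduce the number of strokes in her practice. That depends on the risk each group runs without treatment, the \emph{baseline}. Had the two findings been differences in risk, a weighted average would have answered her question.

Colnet, Josse, Varoquaux and Scornet \cite{colnet} made a theorem of this observation. Among collapsible functions of the two mean potential outcomes, only affine ones have a population effect that is \emph{disentangled} from the baseline. Their theorem leaves three ways out. One could use a measure that is not collapsible. One could compare other features than means. Or one could supply a little information on the baseline, such as the overall event rate and a few moments, which registries commonly publish. We show that the first two ways add only relabelled differences, and that the third adds nothing until there is almost one summary per stratum.

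Section~\ref{sec:setting} gives an example and an informal account of the results. Section~\ref{sec:dimension} defines the number of baseline summaries that a measure needs, and Section~\ref{sec:main} computes it. Section~\ref{sec:generalization} draws the consequences for generalizing a trial, and Section~\ref{sec:illustration} goes through the usual measures. Proofs are in the Supplementary Materials. A statement taken or adapted from earlier work carries a citation in its heading.

\section{Problem setting and key results}\label{sec:setting}

\subsection{Causal effects in a stratified population}

Let $Y^{(0)}$ and $Y^{(1)}$ be the potential outcomes without and with treatment. They take values in an arbitrary space, and their laws belong to a convex set $\cQ$ of probability distributions. A \emph{causal measure} $\tau$ is given by a function $F:\cQ\times\cQ\to\R$, where $F(Q,R)$ is the effect reported when $Y^{(0)}\sim Q$ and $Y^{(1)}\sim R$.

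Unless stated otherwise, the covariate $X$ takes $n\ge2$ values with \emph{fixed} probabilities $p_1,\dots,p_n>0$. A population is described by its baseline $\bQ=(Q_1,\dots,Q_n)\in\cQ^n$ and by $(R_1,\dots,R_n)\in\cQ^n$, the laws of $Y^{(0)}$ and $Y^{(1)}$ in the strata. As in \cite{colnet}, we speak of the conditional average treatment effect (CATE) $m=(m_1,\dots,m_n)$ and of the average treatment effect (ATE) on any scale:
\[
m_i=F(Q_i,R_i),\qquad \mathrm{ATE}=F(\bar Q,\bar R),\qquad\text{where }\ \bar Q=\sum_ip_iQ_i,\quad \bar R=\sum_ip_iR_i .
\]

We call $\tau$ a \emph{first-moment measure} if the means of the laws in $\cQ$ fill an open interval $I$ and $F(Q,R)=f(z,y)$, where $z$ and $y$ are the means of $Q$ and $R$ and each $f(z,\cdot)$ is one-to-one. This is the class studied in \cite{colnet}. For a binary outcome, with $I=(0,1)$, it contains the risk difference (RD) $y-z$, the risk ratio (RR) $y/z$, the survival ratio (SR) $(1-y)/(1-z)$ and the odds ratio (OR) $y(1-z)/\{z(1-y)\}$.

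\subsection{Key messages: from disentangling to counting}

\subsubsection{An illustrative example}

Table~\ref{tab:example} compares three populations, each with two strata of equal size. The RD is the same in all three. The RR differs between A and B, although they have the same overall baseline risk. It agrees between A and C, because it depends on the baseline only through the ratio of the two risks. The OR separates all three. With two strata, the RD, RR and OR appear to need zero, one and two numbers. One might hope that some measure other than a difference needs only one or two numbers however many strata there are. No such measure exists.

\begin{table}[ht]
\centering
\caption{\textbf{The same subgroup effects give different population effects.} Each row fixes the CATE on one scale and gives the ATE on that scale, for three pairs of baseline risks.}
\label{tab:example}
\medskip
\begin{tabular}{llccc}
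\toprule
Measure & CATE & A: $(0.1,\,0.3)$ & B: $(0.3,\,0.1)$ & C: $(0.2,\,0.6)$\\
\midrule
RD & $(-0.05,\ 0)$ & $-0.025$ & $-0.025$ & $-0.025$\\
RR & $(0.5,\ 1)$ & $0.875$ & $0.625$ & $0.875$\\
OR & $(0.5,\ 1)$ & $0.856$ & $0.642$ & $0.828$\\
\bottomrule
\end{tabular}
\end{table}

\subsubsection{Contributions: how much baseline is enough?}

\paragraph{Contribution 1: a measure needs no baseline summary, or at least $n-1$ [Section~\ref{sec:gap}].}
Only relabelled differences can be aggregated with $n-2$ continuous summaries (Theorem~\ref{thm:main}(i)). Compared with the theorem of \cite{colnet}, we allow $n-2$ summaries instead of none. We also drop collapsibility and the restriction to means, and we use one covariate distribution instead of all of them. Bounded outcomes need no separate treatment.

\paragraph{Contribution 2: the measures that need exactly $n-1$ can be listed [Sections~\ref{sec:gap} and~\ref{sec:collapsible}].}
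They are differences divided by a power or an exponential of an affine functional of the baseline (Theorem~\ref{thm:main}(ii)). No differentiability is assumed. The collapsible measures turn out to be the case of exponent one.

\paragraph{Contribution 3: neither dialogue nor approximation closes the gap [Section~\ref{sec:generalization}].}
The bound $n-1$ still holds when summaries are chosen in response to messages from the trial (Theorem~\ref{thm:dialogue}). For first-moment measures and equal strata, the smallest worst-case error with $k\le n-2$ summaries has the order of $1-k/n$ times the distance to the nearest function of the RD (Theorem~\ref{thm:approx}).

\subsection{Related work: aggregation in several fields}

\paragraph{Collapsibility and generalization.}
The closest result is Theorem~1 of \cite{colnet}, recalled below. Huitfeldt, Stensrud and Suzuki \cite{huitfeldt} give the weights that collapse the RR. Boughdiri et al.\ \cite{boughdiri} show that the CATE and the whole target baseline identify every first-moment measure. In our terms these are the upper bounds $n-1$ and $n$, and we supply the converses. Kenah \cite{kenah} shows that a common subgroup effect always equals the population effect exactly when the contour lines of $f$ are straight. Section~\ref{sec:illustration} shows that straightness does not determine our count. Remiro-Az\'ocar \cite{remiro} and Chandler and Ishak \cite{chandler} show, for standard measures, that purely prognostic covariates affect marginal effects that are not directly collapsible. Even and Josse \cite{even} discuss the same lack of collapsibility for win statistics. We know of no earlier lower bound on the number of baseline summaries that a causal measure needs.

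\paragraph{Exact aggregation and means.}
Economists have long asked when aggregate demand depends on individual incomes through one index or a few \cite{gorman,muellbauer,lau}. Linear, power and logarithmic forms arise there too. We use the expected utility theorem of Herstein and Milnor \cite{hm} to pass from distributions to a scalar. Our classification ends with a local form of Nagumo's description of translation-equivariant means \cite{nagumo}.

\paragraph{Counting real numbers.}
Measuring information by a number of real messages goes back to Mount and Reiter \cite{mount} and, for smooth protocols, to Abelson \cite{abelson}. Bounding that number by the Borsuk--Ulam theorem is a method of approximation theory \cite{hobby,devore}, which we borrow.

\section{Causal measures and their baseline dimension}\label{sec:dimension}

\subsection{Two mild assumptions}

We call a map on $\cQ^r$ \emph{continuous} if, whenever its arguments range over the mixtures of finitely many fixed laws in $\cQ$, it is continuous in the mixture weights. Continuity for weak convergence or for total variation implies this property. A functional $U:\cQ\to\R$ is \emph{affine} if $U(tQ+(1-t)Q')=tU(Q)+(1-t)U(Q')$ for $t\in[0,1]$. Affine functionals are continuous. The main examples are the expectations $U(Q)=\E_Q[u(Y)]$, such as a mean, the probability of an event or a restricted mean survival time. On a finite outcome space there are no others.

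\begin{assumption}[Continuity]\label{a:cont}
The function $F$ is continuous.
\end{assumption}

\begin{assumption}[Null value]\label{a:null}
There is a number $\tau_0$ such that, for every $Q\in\cQ$, we have $F(Q,Q)=\tau_0$ and $F(Q,\cdot)$ takes values both above and below $\tau_0$.
\end{assumption}

Assumption~\ref{a:null} says that an inert treatment always gets the same score, and that benefit and harm are both possible from every baseline. A first-moment measure satisfies both assumptions as soon as $f$ is continuous and constant on the diagonal.

\subsection{Summaries of the baseline}

\begin{definition}[Baseline dimension]\label{def:dim}
A map $S$ defined on $\cQ^n$ is a \emph{sufficient summary} for $\tau$ if any two populations with the same CATE and the same value of $S(\bQ)$ have the same ATE. The \emph{baseline dimension} $\kappa(\tau)$ is the smallest $k\ge0$ for which there is a continuous sufficient summary $S:\cQ^n\to\R^k$. If there is none, $\kappa(\tau)=\infty$.
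\end{definition}

A summary may be nonlinear, and it may be tailored to $\tau$ and to $p$. Some regularity is needed for the count to have a meaning, since one real number can encode $n$ risks by interleaving their digits. A one-to-one relabelling of the values of $\tau$ does not change $\kappa$. Our results therefore also cover the number needed to treat, which is a discontinuous relabelling of the RD.

\begin{definition}[Collapsibility -- \cite{huitfeldt,colnet}]\label{def:coll}
The measure $\tau$ is \emph{collapsible} for $p$ if for every baseline there are weights $w_i\ge0$ with $\sum_ip_iw_i=1$ such that $\mathrm{ATE}=\sum_ip_iw_im_i$, whatever $R_1,\dots,R_n$ are.
\end{definition}

Disentanglement, as defined in \cite{colnet}, has two clauses. Every CATE must be compatible with every baseline, and the ATE must be a function of the CATE and of the law of $X$. The second clause gives $\kappa(\tau)=0$ for every $p$.

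\begin{theorem}[Colnet et al.\ -- {\cite[Theorem 1]{colnet}}]\label{thm:source}
If a first-moment measure is collapsible and disentangled on the collection of all distributions of $(X,Y^{(0)},Y^{(1)})$, then $f(z,y)=ay+bz+c$ for some constants $a,b,c$.
\end{theorem}

\section{How far the treatment effect can be freed from the baseline}\label{sec:main}

\subsection{When the whole baseline is enough}

We first identify the measures for which baseline information can suffice at all.

\begin{theorem}\label{thm:full}
Under Assumptions~\ref{a:cont} and~\ref{a:null}, the CATE and the whole baseline determine the ATE if and only if
\[
F(Q,R)=\Phi\big(Q,U(R)\big),
\]
where $U$ is a nonconstant affine functional and each $\Phi(Q,\cdot)$ is continuous and strictly monotone. Every other measure has $\kappa(\tau)=\infty$.
\end{theorem}

The proof is in Appendix~\ref{app:full}. The treated arm can thus enter only through one affine functional, the same for every baseline. This is a converse to the identification result of \cite{boughdiri}.

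\subsection{Only differences need fewer than \texorpdfstring{$n-1$}{n-1} summaries}\label{sec:gap}

We now state the main result. In it, $U$ denotes a nonconstant affine functional and $\varphi$ a continuous strictly monotone function on an interval.

\begin{theorem}\label{thm:main}
Grant Assumptions~\ref{a:cont} and~\ref{a:null}, and fix any $n\ge2$ and any $p$.
\begin{enumerate}
\item[(i)] We have $\kappa(\tau)\le n-2$ if and only if, for some $U$ and $\varphi$,
\begin{equation}\label{eq:diff}
F(Q,R)=\varphi\big(U(R)-U(Q)\big).
\end{equation}
In that case $\kappa(\tau)=0$.
\item[(ii)] We have $\kappa(\tau)=n-1$ if and only if, for some $U$ and $\varphi$,
\begin{equation}\label{eq:scaled}
F(Q,R)=\varphi\left(\frac{U(R)-U(Q)}{s(Q)}\right),
\end{equation}
where $s=V^\alpha$ with $V$ affine, positive and nonconstant and $\alpha\ne0$, or $s=e^V$ with $V$ affine and nonconstant.
\end{enumerate}
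Every other measure has $\kappa(\tau)\ge n$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. The saving of one number in (ii) is easy to see. Under \eqref{eq:scaled},
\begin{equation}\label{eq:aggregate}
\varphi^{-1}(\mathrm{ATE})=\sum_ip_i\,\frac{s(Q_i)}{s(\bar Q)}\,\varphi^{-1}(m_i).
\end{equation}
For a power, the ratios $s(Q_i)/s(\bar Q)$ do not change when all the $V(Q_i)$ are multiplied by a constant. For an exponential, they do not change when a constant is added. The theorem says that these two symmetries are the only ways to save a number, and that saving two numbers is the same as saving all of them. The class of a measure depends neither on $n$ nor on $p$.

\begin{corollary}\label{cor:first}
Let $\tau$ be a first-moment measure with $f$ continuous and constant on the diagonal. Then $\kappa(\tau)=0$ if $f=\varphi(y-z)$, and $\kappa(\tau)=n-1$ if
\[
f=\varphi\left(\frac{y-z}{|z-c|^\alpha}\right)\quad\text{or}\quad f=\varphi\left(\frac{y-z}{e^{\alpha z}}\right),\qquad \alpha\neq0,\quad c\notin I .
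\]
In all other cases $\kappa(\tau)=n$.
\end{corollary}

\subsection{What collapsibility contributes}\label{sec:collapsible}

Collapsibility played no part above. The next result places the collapsible measures inside the classification.

\begin{proposition}\label{prop:coll}
Under Assumptions~\ref{a:cont} and~\ref{a:null}, $\tau$ is collapsible for $p$ if and only if
\[
F(Q,R)=\tau_0+\frac{U(R)-U(Q)}{V(Q)},
\]
with $U$ affine and nonconstant and $V$ affine and positive.
\end{proposition}

Theorem~\ref{thm:source} assumes neither continuity nor a null value. For the measures it covers, the gap holds without them as well, and each of its two hypotheses can be analysed separately.

\begin{proposition}\label{prop:raw}
Let $\tau$ be any first-moment measure, not necessarily satisfying Assumptions~\ref{a:cont} and~\ref{a:null}.
\begin{enumerate}
\item[(a)] If $\kappa(\tau)=0$ for every two-point law of $X$, and $f$ is not one-to-one on $I^2$, then $f(z,y)=\varphi(y+bz)$ for a constant $b$ and a one-to-one function $\varphi$.
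\item[(b)] The measure is collapsible for every two-point law of $X$ if and only if
\[
f(z,y)=\frac{y+bz+c}{dz+e},
\]
with a denominator that does not vanish on $I$. Then, for every $n$ and $p$, $\kappa(\tau)=0$ if $d=0$ and $\kappa(\tau)=n-1$ if $d\ne0$.
\end{enumerate}
\end{proposition}

Both propositions are proved in Appendix~\ref{app:coll}. The first clause of disentanglement prevents $f$ from being one-to-one, so (a) is Theorem~\ref{thm:source} with collapsibility removed. Part (b) contains Theorem~\ref{thm:source}, since $\kappa(\tau)=0$ forces $d=0$.

\section{Generalization}\label{sec:generalization}

\subsection{Generalizing local effects from published summaries}

Suppose that a trial is run in a source population whose covariate support contains that of a target population, and that the two have the same CATE. These are the conditions under which \cite{colnet} generalizes local effects. We now allow any target covariate law. A summary is called continuous if it is continuous on the baselines that are constant on the cells of any given finite partition.

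\begin{corollary}\label{cor:gen}
Grant Assumptions~\ref{a:cont} and~\ref{a:null}, and fix a target covariate law that admits a partition into $n$ cells of positive probability. Suppose that, for all source and target populations as above, the target ATE is a function of the source distribution and of $k\le n-2$ continuous summaries of the target baseline. Then $\tau$ has the form \eqref{eq:diff}.
\end{corollary}

Indeed, take two targets that are constant on the cells and have the same CATE and summaries. The first can serve as the source for both, so their ATEs agree, and Theorem~\ref{thm:main}(i) applies. With a continuous covariate $n$ is arbitrary. No finite list of continuous summaries then suffices for any measure outside \eqref{eq:diff}.

\subsection{Does a dialogue help?}

In Definition~\ref{def:dim} the summaries are chosen before the trial results are known. Suppose instead that the trialist, who knows $m$, and a registry, which knows $\bQ$, can talk. A \emph{dialogue of length $k$} is a sequence of $k$ real messages with a fixed order of speakers. Each message is a jointly continuous function of the speaker's data and of the earlier messages. The dialogue is \emph{sufficient} if the ATE is a function of $m$ and the messages.

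\begin{theorem}\label{thm:dialogue}
Under Assumptions~\ref{a:cont} and~\ref{a:null}, a measure that admits a sufficient dialogue of length at most $n-2$ has the form \eqref{eq:diff}.
\end{theorem}

The proof is in Appendix~\ref{app:dialogue}. The RR shows that $n-2$ cannot be replaced by $n-1$. Messages in both directions have to be counted, since otherwise the trialist could send $m$ and receive the ATE in return.

\subsection{Do a few summaries give a good approximation?}

Let $e_k$ be the smallest worst-case error that $k$ summaries allow:
\[
e_k=\inf_{S,\,G}\ \sup_{\text{populations}}\big|\mathrm{ATE}-G(m,S(\bQ))\big| ,
\]
where $S:\cQ^n\to\R^k$ is continuous and $G$ is arbitrary. Let $r_j$ be the probability left after removing the $j$ largest strata, with $r_j=1$ for $j\le0$ and $r_j=0$ for $j\ge n$.

\begin{theorem}\label{thm:approx}
Let $\tau$ be a first-moment measure with $f$ continuous and constant on the diagonal. Suppose that $c|y-y'|\le|f(z,y)-f(z,y')|\le C|y-y'|$ on $I$, with $c>0$, and put $\Lambda=C/c$. Suppose also that
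\[
D=\inf_{\varphi}\ \sup_{z,y\in I}|f(z,y)-\varphi(y-z)|
\]
is finite, the infimum being over all functions $\varphi$. Then, for every $k\ge0$,
\[
\frac{r_{k+1}}{2\Lambda}\,D\ \le\ e_k\ \le\ (1+\Lambda)\,r_{k-1}\,D .
\]
\end{theorem}

The proof is in Appendix~\ref{app:approx}. The hypotheses hold for the RR, SR and OR when risks stay away from $0$ and $1$. For equal strata and $k\le n-2$, the ratio of $e_k$ to $(1-k/n)D$ lies between $1/(4\Lambda)$ and $3(1+\Lambda)/2$. For an atomless covariate, partitions into many equal cells give $e_k\ge D/(2\Lambda)$ for every $k$. A measure that can be generalized accurately from few summaries is therefore uniformly close to a function of the RD.

\section{Illustration on usual measures}\label{sec:illustration}

\begin{table}[ht]
\centering
\caption{\textbf{Baseline dimension of some causal measures}, for a covariate with $n$ strata.}
\label{tab:summary}
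\medskip
\begin{tabular}{lc}
\toprule
Measure & $\kappa$\\
\midrule
RD, number needed to treat, difference of restricted mean survival times & $0$\\
RR, log RR, SR, ratio of restricted mean survival times, $(y-z)/\sqrt z$ & $n-1$\\
OR, log OR, generalised relative risk reduction & $n$\\
Difference of medians, Mann--Whitney net benefit on three levels & $\infty$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Measures based on expectations}

The first two rows of Table~\ref{tab:summary} are read off Theorem~\ref{thm:main}. For the third, observe that under \eqref{eq:diff} or \eqref{eq:scaled} the risk differences at two baselines, seen as functions of the effect, are proportional. An odds ratio $\theta$ at baseline $z$ gives
\[
y-z=\frac{z(1-z)(\theta-1)}{1+z(\theta-1)},
\]
and no two of these functions of $\theta$ are proportional. The generalised relative risk reduction \cite{baker} gives $y-z=z\theta$ for $\theta\le0$ and $y-z=(1-z)\theta$ for $\theta\ge0$, with the same conclusion. By Lemma~\ref{lem:pair} below, every sufficient summary for these two measures, continuous or not, determines all $n$ baseline risks. The second measure has straight contour lines and needs $n$ numbers, whereas $(y-z)/\sqrt z$ has curved ones and needs $n-1$.

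For the RR the worst-case error can be found exactly.

\begin{proposition}\label{prop:rr}
For a binary outcome and the RR, restrict the supremum in $e_k$ to baseline risks in $[z_-,z_+]\subset(0,1)$ and conditional risk ratios in $[m_-,m_+]\subset(0,1]$. Then
\[
r_{k+1}\,e^*\le e_k\le e^*,\qquad e^*=\frac{m_+-m_-}{2}\cdot\frac{z_+-z_-}{z_++z_-}.
\]
For an atomless covariate, $e_k=e^*$ for every $k$.
\end{proposition}

The proof is in Appendix~\ref{app:approx}. Take baseline risks between $0.015$ and $0.2$, the two values in the stroke example of \cite{colnet}, and conditional risk ratios between $0.5$ and $0.9$. With an atomless covariate the worst-case error is $e^*\approx0.17$, with no summary or with any finite number of them. Always answering $0.7$ errs by at most $0.2$.

\subsection{Measures based on quantiles or ranks}

Consider the difference of medians, on laws with continuous and strictly increasing distribution functions. The laws $\mathcal N(0,1)$ and $\mathcal N(0,4)$ have the same median, but their equal mixtures with $\mathcal N(2,1)$ have medians $1$ and $4/3$. The representation of Theorem~\ref{thm:full} is therefore impossible.

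The net benefit is $F(Q,R)=\mathbb P(Y'>Y)-\mathbb P(Y'<Y)$ for independent $Y\sim Q$ and $Y'\sim R$. Take the laws with full support on three ordered levels, and write $Q=(q_1,q_2,q_3)$. Then $F(Q,R)$ is the expectation under $R$ of a score whose successive increments are $q_1+q_2$ and $q_2+q_3$. Their ratio varies with $Q$, so no single $U$ serves all baselines. For both measures, the CATE and the entire baseline leave the ATE undetermined.

\section{Conclusion}

The special place of the risk difference found in \cite{colnet} does not come from collapsibility, from the focus on means, or from a complete ban on baseline information. Under continuity and a null value, every measure that is not a relabelled difference needs at least $n-1$ baseline numbers, and only the power and exponential families attain that bound. To generalize such a measure from local effects without modelling the baseline, one needs baseline data essentially stratum by stratum.

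Our statements concern identification, with the baseline free to vary in each stratum. A parametric or smoothness assumption on the baseline can reduce what is needed. We have not treated functionals of the joint law of $(Y^{(0)},Y^{(1)})$, and we do not know whether a dialogue of length exactly $n-1$ can serve a measure outside Theorem~\ref{thm:main}(i)--(ii).

\appendix
\newpage
\begin{center}{\Large\textbf{Supplementary Materials}}\end{center}

\section{Classical tools}

We use the following three published results.

\begin{itemize}
\item \emph{Borsuk--Ulam theorem} \cite{borsuk}. A continuous map from the unit sphere of $\R^{k+1}$ to $\R^k$ takes the same value at some pair of antipodal points.

\item \emph{Herstein--Milnor theorem} \cite{hm}. Let $\succeq$ be a complete and transitive relation on a convex set. Suppose that the sets $\{t\in[0,1]:ta+(1-t)b\succeq c\}$ and $\{t\in[0,1]:c\succeq ta+(1-t)b\}$ are always closed, and that $a\sim a'$ implies $\frac12a+\frac12b\sim\frac12a'+\frac12b$ for all $b$. Then there is an affine $U$ such that $a\succeq b$ if and only if $U(a)\ge U(b)$.

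\item \emph{Mountain climbing theorem} \cite[Theorem 1]{homma}. Let $f_1,f_2:[0,1]\to[0,1]$ be continuous, fix $0$ and $1$, and be constant on no interval. Then there are continuous $\beta_1,\beta_2:[0,1]\to[0,1]$ that fix $0$ and $1$ and satisfy $f_1\circ\beta_1=f_2\circ\beta_2$.
\end{itemize}

We also use an elementary fact. A closed subset of $[0,1]$ that contains $0$ and $1$ and is stable under $(t,t')\mapsto p_1t+(1-p_1)t'$ is all of $[0,1]$, because its complement can have no component. Hence a continuous function $B$ on an interval or on $\cQ$ that satisfies $B(\sum_ip_ix_i)=\sum_ip_iB(x_i)$ for all $x_1,\dots,x_n$ is affine.

\begin{lemma}[Antipodal points of a cube -- after \cite{hobby,pinkus}]\label{lem:cube}
Let $k<n$ and let $G:[-1,1]^n\to\R^k$ be continuous. There is $v$ such that $G(v)=G(-v)$ and $|v_i|=1$ for all but at most $k$ indices. In particular $|v_i|=1$ for some $i$.
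\end{lemma}

\begin{proof}
For $\theta=(\theta_0,\dots,\theta_k)$ on the unit sphere, cut $[0,n]$ into consecutive intervals of lengths $n\theta_0^2,\dots,n\theta_k^2$. Let $\sigma_\theta$ equal the sign of $\theta_j$ on the $j$th interval, and put $v_i(\theta)=\int_{i-1}^i\sigma_\theta$. The map $\theta\mapsto v(\theta)$ is continuous and odd. Moreover $|v_i(\theta)|=1$ unless $(i-1,i)$ contains one of the $k$ cut points. Apply the Borsuk--Ulam theorem to $G\circ v$.
\end{proof}

\begin{lemma}[Pexider's equation -- see \cite{aczel}]\label{lem:pexider}
Let $K_1,\dots,K_n$ be open intervals containing $0$, with $n\ge2$. Let $T$ be continuous on $K_1+\dots+K_n$, and suppose that $T(\sum_ix_i)=\sum_iT_i(x_i)$ for all $x_i\in K_i$, where $T_i(0)=0$. Then there is $\lambda$ such that $T_i(x)=\lambda x$ for all $i$ and all $x\in K_i$.
\end{lemma}

\begin{proof}
Setting all variables but one to zero gives $T=T_i$ on $K_i$. Choose $\eta>0$ in all the $K_j$. Then $T(x+y)=T(x)+T(y)$ for $x\in K_i$ and $y\in[0,\eta]$. Integrating over $y$ gives $\eta T(x)=\int_x^{x+\eta}T-\int_0^\eta T$. So $T$ is differentiable on $K_i$, and $\eta T'(x)=T(x+\eta)-T(x)=T(\eta)$.
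\end{proof}

\begin{lemma}[Aggregation with fixed weights -- after \cite{hm}]\label{lem:hm}
Let $G:\cQ\to\R$ be continuous and nonconstant. Suppose that $G(\sum_ip_iR_i)$ depends only on $G(R_1),\dots,G(R_n)$. Then $G=\chi\circ U$, with $U$ affine and nonconstant and $\chi$ continuous and strictly increasing on the interval $U(\cQ)$.
\end{lemma}

\begin{proof}
Let $\mathcal T$ be the set of $t\in[0,1]$ such that $G(R)=G(R')$ implies $G(tR+(1-t)H)=G(tR'+(1-t)H)$ for all $H\in\cQ$. It is closed and contains $0$ and $1$. Let $t,t'\in\mathcal T$. Apply the hypothesis to $R_1=tR+(1-t)H$ and $R_i=t'R+(1-t')H$ for $i\ge2$, and to the same laws with $R'$ in place of $R$. This gives $p_1t+(1-p_1)t'\in\mathcal T$. Hence $\mathcal T=[0,1]$, and the Herstein--Milnor theorem applies to the order induced by $G$. Thus $G=\chi\circ U$ with $\chi$ strictly increasing. The function $\chi$ is continuous because $G$ is continuous and $U$ is affine along segments.
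\end{proof}

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:full}}\label{app:full}

If $F$ has the stated form, then $Q_i$ and $m_i$ determine $U(R_i)$. They therefore determine $U(\bar R)=\sum_ip_iU(R_i)$ and the ATE.

Conversely, suppose that the baseline and the CATE determine the ATE. With the baseline $(Q,\dots,Q)$, Lemma~\ref{lem:hm} gives $F(Q,\cdot)=\chi_Q\circ U_Q$. Now take the baseline $(Q,Q',\dots,Q')$, whose average is $Q''=p_1Q+(1-p_1)Q'$. Suppose that $U_Q(R)=U_Q(R')$. The treated laws $(R,H,\dots,H)$ and $(R',H,\dots,H)$ then give the same CATE, hence the same ATE, and so $U_{Q''}(R)=U_{Q''}(R')$. Thus $U_{Q''}$ is a function of $U_Q$. That function is affine, because both functionals are, and it is nonconstant.

Using $(H,R,\dots,R)$ instead shows that $U_{Q''}$ is also a nonconstant affine function of $U_{Q'}$. All the $U_Q$ are therefore nonconstant affine functions of a single one, which we call $U$. \qed

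\paragraph{A normal form.}
Theorem~\ref{thm:full} applies whenever some summary or dialogue is sufficient, and whenever $\tau$ is collapsible. We then use the following notation. Subtract a constant from $F$ so that $\tau_0=0$. If $U(R)<U(R')$, the continuous function $Q\mapsto F(Q,R')-F(Q,R)$ never vanishes, so its sign is constant on the convex set $\cQ$. Replacing $U$ by $-U$ if needed, we may take every $\Phi(Q,\cdot)$ increasing. By Assumption~\ref{a:null} the interval $U(\cQ)$ is open. Put
\[
g_Q(\delta)=\Phi\big(Q,U(Q)+\delta\big)\quad\text{for }\delta\in U(\cQ)-U(Q),\qquad J_Q=F(Q,\cQ),\qquad \Delta_Q=g_Q^{-1}.
\]
The map $g_Q$ is an increasing homeomorphism between two open intervals containing $0$, and $g_Q(0)=0$. A CATE $m$ is compatible with the baseline $\bQ$ exactly when $m_i\in J_{Q_i}$ for all $i$. The ATE is then
\begin{equation}\label{eq:A}
A_{\bQ}(m)=g_{\bar Q}\Big(\sum_ip_i\Delta_{Q_i}(m_i)\Big).
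\end{equation}
Given two laws $Q,Q'$, we also write
\[
Q[u]=\tfrac{1-u}{2}\,Q+\tfrac{1+u}{2}\,Q'\quad(-1\le u\le1),\qquad \bQ[v]=\big(Q[v_1],\dots,Q[v_n]\big).
\]
If $\sum_ip_iv_i=0$, the baselines $\bQ[v]$ and $\bQ[-v]$ have the same average $Q[0]$.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:first}}\label{app:main}

\subsubsection{Two lemmas on the normal form}

\begin{lemma}\label{lem:pair}
Suppose that $A_\bQ(m)=A_{\bQ'}(m)$ for every $m$ compatible with both baselines. Then there is $\lambda>0$ such that $\Delta_{Q_i'}=\lambda\Delta_{Q_i}$ on $J_{Q_i}\cap J_{Q_i'}$ for all $i$.
\end{lemma}

\begin{proof}
Let $K_i=p_i\Delta_{Q_i}(J_{Q_i}\cap J_{Q'_i})$, an open interval containing $0$. Define $T_i$ on $K_i$ by $T_i(p_i\Delta_{Q_i}(\theta))=p_i\Delta_{Q_i'}(\theta)$. By \eqref{eq:A}, $g_{\bar Q}(\sum_ix_i)=g_{\bar Q'}(\sum_iT_i(x_i))$ for all $x_i\in K_i$. Apply Lemma~\ref{lem:pexider} with $T=\Delta_{\bar Q'}\circ g_{\bar Q}$. The slope is positive because $T_i$ is strictly increasing.
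\end{proof}

\begin{lemma}\label{lem:glue}
Let $s:\cQ\to(0,\infty)$ satisfy $\Delta_Q/s(Q)=\Delta_{Q'}/s(Q')$ on $J_Q\cap J_{Q'}$ for all $Q,Q'$. Then \eqref{eq:scaled} holds with $\varphi$ continuous and strictly increasing, and $s$ is continuous.
\end{lemma}

\begin{proof}
The functions $\Delta_Q/s(Q)$ define a single function $h$ on the open interval $\bigcup_QJ_Q$. It is continuous and strictly increasing locally, hence globally. Take $\varphi=h^{-1}$. For fixed $R$, the identity $s(Q)=\{U(R)-U(Q)\}/h(F(Q,R))$ shows that $s$ is continuous where $U(Q)\ne U(R)$. Two laws $R$ with different values of $U$ cover all cases.
\end{proof}

\subsubsection{Part (i)}

Under \eqref{eq:diff} the ATE equals $\varphi(\sum_ip_i\varphi^{-1}(m_i))$, so $\kappa(\tau)=0$.

Conversely, let $S$ be a continuous sufficient summary with $k\le n-2$ components, and fix $Q,Q'$. Apply Lemma~\ref{lem:cube} to
\begin{equation}\label{eq:G}
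v\longmapsto\Big(S(\bQ[v]),\ \sum_ip_iv_i\Big)\in\R^{k+1}.
\end{equation}
The last component is odd, so it vanishes at the point $v$ obtained. The baselines $\bQ[v]$ and $\bQ[-v]$ thus have the same summary and the same average. In some stratum $i$, one of them equals $Q$ and the other $Q'$.

Let $\theta\in J_Q\cap J_{Q'}$. The CATE equal to $\theta$ in stratum $i$ and to $0$ elsewhere is compatible with both baselines. The two ATEs agree, so \eqref{eq:A} gives $\Delta_Q(\theta)=\Delta_{Q'}(\theta)$. Lemma~\ref{lem:glue} with $s=1$ yields \eqref{eq:diff}. \qed

\subsubsection{Part (ii): the listed measures have dimension \texorpdfstring{$n-1$}{n-1}}

By \eqref{eq:aggregate}, the ratios $s(Q_i)/s(\bar Q)$ form a sufficient summary. If $s=V^\alpha$, they are functions of the numbers $V(Q_i)/V(\bar Q)$, whose $p$-average is $1$. If $s=e^V$, they are functions of the numbers $V(Q_i)-V(\bar Q)$, whose $p$-average is $0$. In both cases $n-1$ of these numbers determine the last, so $\kappa(\tau)\le n-1$.

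For a constant baseline all the ratios equal $1$. For a baseline with $s(Q_1)\ne s(Q_2)$, some ratio differs from $1$. Take a CATE that is close to but different from $\tau_0$ in that stratum, and equal to $\tau_0$ elsewhere. It is compatible with both baselines and gives different ATEs. So $\kappa(\tau)\ne0$, and $\kappa(\tau)=n-1$ by part (i).

\subsubsection{Part (ii): there are no others}

Suppose that $\kappa(\tau)=n-1$, and let $S:\cQ^n\to\R^{n-1}$ be continuous and sufficient.

\paragraph{Step 1: the measure is a scaled difference.}
Fix $Q,Q'$ and apply Lemma~\ref{lem:cube} to $v\mapsto S(\bQ[v])$. We obtain two baselines with the same summary, equal to $Q$ and $Q'$ respectively in some stratum. By Lemma~\ref{lem:pair}, $\Delta_{Q'}=\lambda(Q,Q')\Delta_Q$ on $J_Q\cap J_{Q'}$ for some $\lambda(Q,Q')>0$. Fix $Q^\circ$ and put $s(Q)=\lambda(Q^\circ,Q)$. Any three of the intervals $J_Q$ share a nonzero point, so $\lambda(Q,Q')=s(Q')/s(Q)$. Lemma~\ref{lem:glue} gives \eqref{eq:scaled} with $s$ continuous. The function $\ell=\log s$ is nonconstant, since $\kappa(\tau)\ne0$. It remains to identify it.

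By \eqref{eq:aggregate}, applied to CATEs with one small nonzero entry, two baselines with the same summary have the same values of $\ell(Q_i)-\ell(\bar Q)$. Call a continuous map from $[-1,1]$ into a segment of $\cQ$ a \emph{path}. For any paths $\gamma_1,\dots,\gamma_n$, Lemma~\ref{lem:cube} now gives $v$ with $\max_i|v_i|=1$ and
\begin{equation}\label{eq:key}
\ell(\gamma_i(v_i))-\ell(\gamma_i(-v_i))=\ell\Big(\sum_jp_j\gamma_j(v_j)\Big)-\ell\Big(\sum_jp_j\gamma_j(-v_j)\Big)\qquad\text{for all }i.
\end{equation}

\paragraph{Step 2: an exchange property.}
Call a path $\gamma$ \emph{balanced} if $\ell(\gamma(u))=\ell(\gamma(-u))$ for all $u$. Call $H\in\cQ$ \emph{active} if, on some segment containing $H$, there are points $H_r\to H$ with $\ell(H_r)\ne\ell(H)$. We claim that, for $\gamma$ balanced, $H$ active and any $i$,
\begin{equation}\label{eq:exchange}
\ell\big(p_i\gamma(1)+(1-p_i)H\big)=\ell\big(p_i\gamma(-1)+(1-p_i)H\big).
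\end{equation}
Take $\gamma_i=\gamma$, and for $j\ne i$ let $\gamma_j$ run linearly from $H$ to $H_r$. The common value in \eqref{eq:key} is $0$, because $\gamma$ is balanced. Hence $|v_j|\neq1$ for $j\ne i$, and so $|v_i|=1$. This gives
\[
\ell\big(p_i\gamma(1)+(1-p_i)H_r'\big)=\ell\big(p_i\gamma(-1)+(1-p_i)H_r''\big)
\]
for some $H_r',H_r''$ on the segment from $H$ to $H_r$. Letting $r\to\infty$ proves \eqref{eq:exchange}.

\paragraph{Step 3: on each segment, $\ell$ is constant or strictly monotone.}
Identify a segment on which $\ell$ is nonconstant with $[0,1]$. Let $K$ be the set of points of $[0,1]$ near which $\ell$ is not constant. It is closed and nonempty, and its points are active. It has no isolated point, since a continuous function that is constant on each side of a point is constant near it.

We first show that $K=[0,1]$. Otherwise, let $a<a'$ be the endpoints of a component of its complement. Then $\ell$ is constant on $[a,a']$, and one endpoint lies in $K$. Reversing the segment if needed, suppose that $a'\in K$. Points of $K$ accumulate at $a'$ from the right, so there is $c\in K$ with $c>a'$ and $p_1a+(1-p_1)c<a'$. Every path in $[a,a']$ is balanced. By \eqref{eq:exchange}, $\ell$ is constant on
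\[
[\,p_1a+(1-p_1)c,\ \ p_1a'+(1-p_1)c\,].
\]
This interval contains $a'$ in its interior, which contradicts $a'\in K$. So $\ell$ is constant on no interval, and every point of the segment is active.

Suppose next that $\ell$ is not one-to-one on $[0,1]$. It then has a local extremum at an interior point $z$. We treat a maximum, the other case being symmetric. For each small $\varepsilon>0$, choose a level slightly below $\ell(z)$ that is attained in both $(z-\varepsilon,z)$ and $(z,z+\varepsilon)$. Let $a<z<a'$ be the points at that level nearest to $z$. Then
\[
\ell(a)=\ell(a')\le\ell(x)\le\ell(z)\qquad\text{for }x\in[a,a'].
\]
Apply the mountain climbing theorem to $\ell$ on the two sides of $z$, rescaled to $[0,1]$. It yields a balanced path with $\gamma(-1)=a$, $\gamma(0)=z$ and $\gamma(1)=a'$. Put $\eta=p_1(a'-a)\in(0,2\varepsilon)$. By \eqref{eq:exchange}, with $H$ ranging over $[0,1]$,
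\[
\ell(x+\eta)=\ell(x)\qquad\text{for all }x\in[\,p_1a,\ p_1a+1-p_1\,].
\]
Letting $\varepsilon\to0$, we see that the continuous function $\ell$ has arbitrarily small periods on every compact subinterval of $(p_1z,\ p_1z+1-p_1)$. It is therefore constant there, a contradiction. So $\ell$ is one-to-one on the segment, hence strictly monotone.

\paragraph{Step 4: $\ell$ is a function of one affine functional.}
Every $H\in\cQ$ is active: join it to a law with a different value of $\ell$ and use Step 3. If $\ell(Q)=\ell(Q')$, Step 3 shows that $\ell$ is constant between $Q$ and $Q'$, so the linear path joining them is balanced. By \eqref{eq:exchange}, $\ell(\bar Q)$ is therefore unchanged when one $Q_i$ is replaced by a law with the same value of $\ell$. Replacing the $Q_i$ one at a time shows that $\ell(\bar Q)$ depends only on $\ell(Q_1),\dots,\ell(Q_n)$. Lemma~\ref{lem:hm} gives $\ell=\chi\circ W$, with $W$ affine and $\chi$ continuous and strictly increasing. Let $\psi=\chi^{-1}$, defined on the interval $L=\ell(\cQ)$.

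\paragraph{Step 5: translation equivariance.}
Let $t\ne0$ and $a_1,\dots,a_n\in L\cap(L-t)$. Choose $Q_i,Q_i'$ with $\ell(Q_i)=a_i$ and $\ell(Q'_i)=a_i+t$. By Step 3 there is a path $\gamma_i$ from $Q_i$ to $Q_i'$ with $\ell(\gamma_i(u))=a_i+t(1+u)/2$. The left side of \eqref{eq:key} is then $tv_i$. So all the $v_i$ are equal, and $v=\pm(1,\dots,1)$. Hence $\ell(\bar Q')=\ell(\bar Q)+t$, that is,
\begin{equation}\label{eq:nagumo}
\chi\Big(\sum_ip_i\psi(a_i+t)\Big)=\chi\Big(\sum_ip_i\psi(a_i)\Big)+t .
\end{equation}

\paragraph{Step 6: solving the equation.}
Equation \eqref{eq:nagumo} is that of \cite{nagumo}, restricted to an interval. It says that $B_t(x)=\psi(\chi(x)+t)$ satisfies $B_t(\sum_ip_ix_i)=\sum_ip_iB_t(x_i)$ on the interval $\psi(L\cap(L-t))$. So $B_t$ is affine. For small $|t|$, including $t=0$, there are thus unique $\lambda(t),\mu(t)$ with
\begin{equation}\label{eq:shift}
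\psi(a+t)=\lambda(t)\psi(a)+\mu(t)\qquad\text{for }a\in L\cap(L-t).
\end{equation}
Average \eqref{eq:shift} over $a$ in each of two disjoint compact intervals in the interior of $L$. This gives two linear equations for $(\lambda(t),\mu(t))$. Their matrix is constant, and it is invertible because $\psi$ is strictly increasing. Their left sides are continuously differentiable in $t$. So $\lambda$ and $\mu$ are differentiable at $0$, and \eqref{eq:shift} shows that $\psi$ is differentiable in the interior of $L$, with
\[
\psi'=\lambda'(0)\,\psi+\mu'(0).
\]
If $\lambda'(0)=0$, then $\psi$ is affine. So $\ell$ is affine, and $s=e^V$ with $V=\ell$. Otherwise $\psi(a)=c_0+c_1e^{\lambda'(0)a}$ with $c_1\ne0$, on all of $L$ by continuity. Then $V=(W-c_0)/c_1=s^{\lambda'(0)}$ is affine, positive and nonconstant, and $s=V^\alpha$ with $\alpha=1/\lambda'(0)$. \qed

\subsubsection{Proof of Corollary~\ref{cor:first}}

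Since each $f(z,\cdot)$ is one-to-one, the $n$ baseline means form a sufficient summary, and $\kappa(\tau)\le n$. Suppose that \eqref{eq:diff} or \eqref{eq:scaled} holds. Two laws have the same value of $U$ exactly when they have the same mean, so $U$ is a nonconstant affine function of the mean. In case \eqref{eq:scaled}, $s(Q)=\{U(R)-U(Q)\}/\varphi^{-1}(F(Q,R))$ whenever $U(R)\ne U(Q)$. So $s$, and therefore $V$, depends only on the mean, and $V$ is an affine function of it. Absorbing constants into $\varphi$ gives the stated forms. Conversely, these forms are instances of \eqref{eq:diff} and \eqref{eq:scaled}. \qed

\subsection{Proofs related to collapsibility}\label{app:coll}

\subsubsection{Proof of Proposition~\ref{prop:coll}}

A measure of the stated form is collapsible, with $w_i=V(Q_i)/V(\bar Q)$.

Conversely, let $\tau$ be collapsible, and use the normal form. For the baseline $(Q,\dots,Q)$ we have $g_Q(\sum_ip_i\delta_i)=\sum_ip_iw_ig_Q(\delta_i)$. Lemma~\ref{lem:pexider}, with $x_i=p_i\delta_i$, gives $w_ig_Q(\delta)=\lambda\delta$ for all $i$ and $\delta$. Averaging over $i$ gives $g_Q(\delta)=\delta/V(Q)$, where $V(Q)=1/\lambda>0$. The function $V$ is continuous by Lemma~\ref{lem:glue}. For a general baseline, comparing the coefficients of $\delta_i$ gives $w_i=V(Q_i)/V(\bar Q)$. The condition $\sum_ip_iw_i=1$ becomes $V(\bar Q)=\sum_ip_iV(Q_i)$, so $V$ is affine. \qed

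\subsubsection{Proof of Proposition~\ref{prop:raw}}

\paragraph{Part (a).}
Let $u\ne u'$ be points of $I^2$ with $f(u)=f(u')$, and put $\xi=u'-u$. For $x\in I^2$ and small $t>0$, the point $w=(x-tu)/(1-t)$ lies in $I^2$. With stratum probabilities $(t,1-t)$, the populations with mean pairs $(u,w)$ and $(u',w)$ have the same CATE. Hence $f(x)=f(x+t\xi)$. Exchanging $u$ and $u'$ gives the same for small $t<0$. So $f$ is locally constant, hence constant, on every segment of $I^2$ with direction $\xi$.

The first coordinate of $\xi$ is nonzero, because $f(z,\cdot)$ is one-to-one. Therefore $f(z,y)=\varphi(y+bz)$. If $\varphi$ were not one-to-one, the same argument would apply to a second direction not parallel to $\xi$. Then $f$ would be locally constant, which is impossible.

\paragraph{Part (b).}
Write $z_t=tz+(1-t)z'$. Collapsibility gives $\omega=\omega(t,z,z')\in[0,1]$ such that
\begin{equation}\label{eq:omega}
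f\big(z_t,\,ty+(1-t)y'\big)=\omega f(z,y)+(1-\omega)f(z',y')\qquad\text{for all }y,y'\in I.
\end{equation}
Take $z=z'$. Then $f(z,\cdot)$ is bounded on compact intervals. At $t=1/2$, exchanging $y$ and $y'$ and using injectivity gives $\omega=1/2$. A locally bounded solution of Jensen's equation is affine \cite{aczel}. So $f(z,y)=(y+r(z))/s(z)$ for some functions $r$ and $s$, with $s$ nowhere zero.

For general $z,z'$, the coefficients of $y$ and $y'$ in \eqref{eq:omega} give $\omega=ts(z)/s(z_t)$ and $1-\omega=(1-t)s(z')/s(z_t)$. So $s$ is affine. The constant terms then give $r(z_t)=tr(z)+(1-t)r(z')$, so $r$ is affine too.

Conversely, let $f$ have this form, with $s(z)=dz+e$. For any $n$ and $p$, and baseline means $z_i$ with average $\bar z$, the ATE is $\sum_iq_im_i$ with $q_i=p_is(z_i)/s(\bar z)$. The $q_i$ are positive and sum to $1$. So $\tau$ is collapsible, $\kappa(\tau)\le n-1$, and $\kappa(\tau)=0$ if $d=0$.

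Let $d\ne0$. Choose $Q,Q'$ with distinct means, so close that one open interval $M$ lies in $f(z,I)$ for every $z$ between them. Let $S$ be continuous with at most $n-2$ components. Lemma~\ref{lem:cube} applied to \eqref{eq:G} gives two baselines with the same summary and the same $\bar z$, but with different $z_i$ for some $i$. Their vectors $q$ differ, so their ATEs differ for some $m\in M^n$. Thus $S$ is not sufficient. \qed

\subsection{Proof of Theorem~\ref{thm:dialogue}}\label{app:dialogue}

The ATE is a function of $(\bQ,m)$, so the normal form applies. Let $T(\bQ,m)\in\R^k$ be the list of messages, which is continuous. Induction on the messages gives the usual rectangle property: if $T(\bQ,m)=T(\bQ',m')$, then $T(\bQ,m')$ and $T(\bQ',m)$ take that same value.

\paragraph{A local statement.}
Fix $Q,Q'$, and let $M$ be a compact interval that contains $0$ and lies in $J_{Q[u]}$ for all $u$. We claim that $d=\Delta_{Q'}-\Delta_Q$ vanishes on $M$. If not, $d$ is nonconstant on $M$, since $d(0)=0$. Let $\theta_-$ and $\theta_+$ be points where it attains its minimum and maximum on $M$. For $u\in[-1,1]$ put
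\[
\rho(u)=\max\{-1,\min(1,2u)\},\qquad H(u)=Q[\rho(u)],\qquad \nu(u)=\theta_-+(\theta_+-\theta_-)\max(0,2u-1).
\]
Apply Lemma~\ref{lem:cube} to the map
\[
v\longmapsto\Big(T\big((H(v_i))_i,(\nu(v_i))_i\big),\ \sum_ip_i\rho(v_i)\Big)\in\R^{k+1}.
\]
Let $(\bQ,m)$ and $(\bQ',m')$ be the baselines and CATEs at the resulting points $v$ and $-v$. Since $\rho$ is odd, $\bar Q=\bar Q'$. Both CATEs are compatible with both baselines. By the rectangle property, $A_\bQ(m)=A_{\bQ'}(m)$ and $A_\bQ(m')=A_{\bQ'}(m')$. Use \eqref{eq:A} in each equality and subtract. This gives $\sum_ip_i\zeta(v_i)=0$, where
\[
\zeta(u)=\big(\Delta_{H(u)}-\Delta_{H(-u)}\big)(\nu(u))-\big(\Delta_{H(u)}-\Delta_{H(-u)}\big)(\nu(-u)).
\]
The function $\zeta$ is even and vanishes for $|u|\le1/2$. For $u\ge1/2$ it equals $d(\nu(u))-d(\theta_-)\ge0$, and $\zeta(1)>0$. Since some $|v_i|=1$, the sum is positive. This contradiction proves the claim.

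\paragraph{From local to global.}
Let $\delta$ lie in the domains of $g_Q$ and $g_{Q'}$. By convexity it lies in the domain of every $g_{Q[u]}$. Fix $u_0$ and put $\theta=g_{Q[u_0]}(\delta)$. Since $J_{Q[u_0]}$ is open, there are $R_\pm$ with $F(Q[u_0],R_-)<\theta<F(Q[u_0],R_+)$. By continuity these inequalities persist for $u$ near $u_0$. So the interval between $0$ and $\theta$ lies in $J_{Q[u]}$ for all such $u$.

The claim, applied to the segment from $Q[u_0]$ to $Q[u]$, gives $\Delta_{Q[u]}(\theta)=\delta$. Thus $u\mapsto g_{Q[u]}(\delta)$ is locally constant, and $g_Q(\delta)=g_{Q'}(\delta)$. The functions $g_Q$ are therefore restrictions of one continuous strictly increasing function $\varphi$, which is \eqref{eq:diff}. \qed

\subsection{Proofs related to approximation}\label{app:approx}

For a given summary, the smallest worst-case error over all rules $G$ is half the supremum of $|\mathrm{ATE}-\mathrm{ATE}'|$ over pairs of populations with the same CATE and summary. We call this supremum the \emph{spread}.

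\subsubsection{Proof of Theorem~\ref{thm:approx}}

Replacing $f$ by $-f$ if needed, use the normal form with $U$ equal to the mean. Each $g_Q$ has difference quotients in $[c,C]$, and
\[
2D=\sup|g_Q(\delta)-g_{Q'}(\delta)|,
\]
where the supremum is over all $Q,Q'$ and all $\delta$ in both domains.

\paragraph{Lower bound.}
We may assume that $k+1<n$. Take such $Q,Q',\delta$. The numbers $g_Q(\delta)$ and $g_{Q'}(\delta)$ have the same sign. Name the laws so that $\theta=g_Q(\delta)$ is the closer to $0$. Then $\theta\in J_Q\cap J_{Q'}$, and
\begin{equation}\label{eq:low}
|g_{Q'}(\delta)-g_Q(\delta)|=\big|g_{Q'}(\Delta_Q(\theta))-g_{Q'}(\Delta_{Q'}(\theta))\big|\le C\,|\Delta_Q(\theta)-\Delta_{Q'}(\theta)|.
\end{equation}
For any continuous $S$ with $k$ components, apply Lemma~\ref{lem:cube} to \eqref{eq:G}. The strata with $|v_i|=1$ have total probability at least $r_{k+1}$. Changing the sign of $v$ if needed, those with $v_i=1$ have total probability $\pi\ge r_{k+1}/2$.

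Take the CATE equal to $\theta$ on the latter strata and to $0$ elsewhere. Under $\bQ[v]$ and $\bQ[-v]$ the ATEs are $g_{Q[0]}(\pi\Delta_{Q'}(\theta))$ and $g_{Q[0]}(\pi\Delta_Q(\theta))$. By \eqref{eq:low} they differ by at least $r_{k+1}|g_{Q'}(\delta)-g_Q(\delta)|/(2\Lambda)$. Taking the supremum, the spread is at least $r_{k+1}D/\Lambda$.

\paragraph{Upper bound.}
Let $\theta\in J_Q\cap J_{Q'}$. Name the laws so that $\delta=\Delta_Q(\theta)$ is at least as close to $0$ as $\delta'=\Delta_{Q'}(\theta)$. Then $\delta$ lies in the domain of $g_{Q'}$, and
\[
c\,|\delta'-\delta|\le|g_{Q'}(\delta')-g_{Q'}(\delta)|=|g_Q(\delta)-g_{Q'}(\delta)|\le2D .
\]
So in two populations with the same CATE, the risk differences in each stratum differ by at most $2D/c$.

For $k\ge1$, report the overall baseline mean and the baseline means of the $\min(k-1,n)$ largest strata. Two populations with the same CATE and summary then have overall risk differences within $2Dr_{k-1}/c$ of each other. They also have the same function $g_{\bar Q}$. The spread is thus at most $2\Lambda r_{k-1}D$.

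For $k=0$, the overall risk differences $\bar\delta,\bar\delta'$ are within $2D/c$ of each other. Let $\delta^*$ be the point between them that is closest to $0$. It lies in the domains of both $g_{\bar Q}$ and $g_{\bar Q'}$. Therefore
\[
|g_{\bar Q}(\bar\delta)-g_{\bar Q'}(\bar\delta')|\le C|\bar\delta-\delta^*|+2D+C|\delta^*-\bar\delta'|\le2(1+\Lambda)D .
\]
Halving the spreads gives the theorem. \qed

\subsubsection{Proof of Proposition~\ref{prop:rr}}

For any covariate law and baseline risk $z(\cdot)$, the RR is $\int m\,dq$, where $q(B)=\E[z(X)\mathbf 1_{X\in B}]/\E[z(X)]$. If $\mathbb P(X\in B)=\pi$, then
\[
\frac{z_-\pi}{z_-\pi+z_+(1-\pi)}\le q(B)\le\frac{z_+\pi}{z_+\pi+z_-(1-\pi)} .
\]
The two bounds differ by
\[
\frac{(z_+^2-z_-^2)\,\pi(1-\pi)}{z_-z_++(z_+-z_-)^2\,\pi(1-\pi)}\ \le\ \beta:=\frac{z_+-z_-}{z_++z_-}.
\]
So any two such measures $q$ are within $\beta$ in total variation. The spread is at most $(m_+-m_-)\beta=2e^*$, even without a summary.

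For the lower bound, assume that $k+1<n$, and apply Lemma~\ref{lem:cube} to \eqref{eq:G}, with $Q,Q'$ the Bernoulli laws of means $z_-,z_+$. Since $\sum_ip_iv_i=0$, the two baselines have weights $q_i=p_i(1\pm\beta v_i)$. Take $m_i=m_+$ where $v_i>0$ and $m_i=m_-$ elsewhere. The two risk ratios differ by
\[
2\beta\sum_ip_iv_im_i=\beta(m_+-m_-)\sum_ip_i|v_i|\ \ge\ 2e^*r_{k+1}.
\]
For an atomless covariate, use partitions into $n$ cells of equal probability and let $n\to\infty$. \qed

\end{document}
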